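\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{as}{Assumption}
\DeclareMathOperator{\argmax}{argmax}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Generic Impossibility Theorem on Interim Pareto Efficiency and Bayesian Incentive Compatibility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study social choice without transfers when cardinal payoffs are private and may be correlated. With at least three alternatives and a generic common prior, a social choice function is interim Pareto efficient and Bayesian incentive compatible if and only if it is dictatorial. Here generic means residual among continuous positive densities under the uniform norm. For the same priors, nearly efficient and nearly incentive compatible functions are nearly dictatorial. On an open and dense set of priors, every anonymous incentive compatible function suffers a welfare loss bounded away from zero. For functions that depend only on preferences over lotteries, the impossibility holds under a completeness condition on beliefs that is generic in every $C^k$ topology. The impossibility fails with two alternatives, and it fails for independent uniform types.
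\end{abstract}

\section{Introduction}

A group must choose among finitely many alternatives. Each member privately knows his cardinal payoffs, and money cannot change hands. Kikuchi and Koriyama (2023) prove that only dictatorships are both \emph{ex ante} Pareto efficient and Bayesian incentive compatible, however the types are correlated. They leave open the case of \emph{interim} efficiency. We prove that interim efficiency also forces dictatorship, provided that there are at least three alternatives and the prior is generic among continuous positive densities.

The two questions differ in substance. Ex ante efficiency gives each agent a single welfare weight. It therefore requires the decision to respond to the scale of his payoffs, which he can exaggerate at no cost. Interim efficiency only requires that no other rule be preferred by all types of all agents. It allows weights to depend on types, so exaggeration can be undone by normalizing the reports. Indeed, majority rule is interim efficient and incentive compatible when there are two alternatives. With independent uniform types, a nondictatorial rule with both properties exists for any number of alternatives (Proposition~\ref{prop:example}).

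Our main result is that arbitrarily small correlation destroys this possibility. We give a condition on beliefs that holds for a dense set of priors and implies dictatorship. The social choice function may be randomized, discontinuous and tailored to the prior. The conclusion is also stable: a function that is far from dictatorial must either reward lying or waste welfare, by an amount bounded away from zero. Stability carries the impossibility from a dense set of priors to a residual one, and to an open and dense one for anonymous functions.

The proof starts from type-dependent welfare weights, which we obtain from finite samples of types. With money, an agent would pay for the externality that he imposes on the weighted payoffs of the others. Without money, his expected externality must be locally independent of his preferences. We apply this to nearly indifferent types, among whom all preferences occur with nearly the same belief. Variation in that belief then makes the externality constant profile by profile, for a suitable resolution of ties. We show that this cannot hold for all agents at once. Ties need particular care, since they may have positive probability and their resolution can act as a transfer.

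\subsection{Related literature}

The closest result is that of Kikuchi and Koriyama (2023), which extends ex ante impossibilities for independent types due to B\"orgers and Postl (2009) and Ehlers et al.\ (2020). Their theorem covers two alternatives and all full-support densities. Ours uses the weaker efficiency notion of Holmstr\"om and Myerson (1983), under which neither extension is possible. Lemma~\ref{lem:extreme} is a version of their extremization argument. Schmitz and Tr\"oger (2012) and Azrieli and Kim (2014) study optimal incentive compatible rules for two alternatives. Kim (2017) shows that cardinal rules can outperform ordinal ones when there are more.

Under dominant strategies, the cardinal counterpart of the Gibbard--Satterthwaite theorem is the random dictatorship theorem of Hylland (1980); see Dutta, Peters and Sen (2007). Majumdar and Sen (2004) derive dictatorship from ordinal Bayesian incentive compatibility for generic independent beliefs, while Bhargava, Majumdar and Sen (2015) find possibilities under positive correlation. These two papers require one report to be optimal for every utility function consistent with a ranking. We impose only ordinary Bayesian incentive compatibility under one prior.

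With transfers, correlation helps the designer (Cr\'emer and McLean 1988; McAfee and Reny 1992), and it does so generically (Gizatulina and Hellwig 2017). Kattwinkel et al.\ (2026) find the opposite without transfers, for a binary decision and two agents with known, opposed preferences. Our theorem finds such a reversal when preferences are private and the number of agents is arbitrary.

Several ideas in the proof have precedents. Jehiel, Meyer-ter-Vehn and Moldovanu (2012) derive ex post restrictions from small variations in beliefs, in a model with transfers and interdependent values. Here those variations occur within one prior, and the rule is free to respond to them. Lemma~\ref{lem:groves} adapts the uniqueness argument for Groves payments (Holmstr\"om 1979; Williams 1999). Braverman (2021) designs mechanisms without money by choosing weights that equalize externalities. Our last step is a deficit argument in the spirit of Myerson and Satterthwaite (1983).

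\section{The impossibility theorem}

There are $n\geq2$ agents and a set $X$ of $m$ alternatives. Agent $i$'s \emph{type} is his payoff vector $u_i=(u_i^x)_{x\in X}\in V:=[0,1]^m$.

\begin{as}
The type profile has a continuous and strictly positive density $p$ on $V^n$.
\end{as}

Let $\mathcal P$ be the set of these priors, with the uniform norm. Write $\underline p$ and $\bar p$ for the minimum and maximum of $p$. Unless stated otherwise, ``measure'' and ``a.e.'' refer to Lebesgue measure. Almost every type has a unique best alternative, its \emph{top}.

A \emph{social choice function} (SCF) is a Borel map $f:V^n\to\Delta(X)$. Agent $i$'s expected payoff is $\pi_i(f):=\int u_i\cdot f(u)\,p(u)\,du$. When $i$ is fixed, we write a profile as $(v,w)$, where $v$ is his type and $w$ lists the other types. Put
\[
\Pi_i^f(v'|v):=\int v\cdot f(v',w)\,p(v,w)\,dw .
\]
Up to a positive factor depending on $v$, this is the expected payoff of type $v$ from reporting $v'$.

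The SCF $f$ is \emph{Bayesian incentive compatible} (BIC) if $\Pi_i^f(v|v)\geq\Pi_i^f(v'|v)$ for all $i$ and a.e.\ $(v,v')$. This holds whenever truth-telling is a Bayesian Nash equilibrium. An SCF $g$ \emph{weakly improves} on $f$ if $\Pi_i^g(v|v)\geq\Pi_i^f(v|v)$ for all $i$ and a.e.\ $v$. The SCF $f$ is \emph{interim Pareto efficient} if every weak improvement satisfies these inequalities with equality a.e.

We measure failures of the two properties by
\begin{align*}
L_p(f)&:=\sup\Big\{\sum_i\big(\pi_i(g)-\pi_i(f)\big): g\text{ weakly improves on }f\Big\},\\
G_p(f)&:=\max_i\iint\big[\Pi_i^f(v'|v)-\Pi_i^f(v|v)\big]^+\,dv\,dv'.
\end{align*}
Thus $f$ is interim Pareto efficient exactly when $L_p(f)=0$, and BIC exactly when $G_p(f)=0$. The number $G_p(f)$ is at most the supremum of the ex ante gains from unilateral deviations from truth-telling.

An SCF is \emph{$\varepsilon$-dictatorial} if, for some agent, it chooses his top with probability at least $1-\varepsilon$ under $p$. It is \emph{dictatorial} if this holds with $\varepsilon=0$. For nonconstant $v\in\mathbb R^m$, let
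\[
\theta(v):=\frac{v-(\min_x v^x)\one}{\max_x v^x-\min_x v^x},\qquad \one:=(1,\dots,1).
\]
An SCF is \emph{invariant} if it is a.e.\ equal to a function of $(\theta(u_1),\dots,\theta(u_n))$, that is, of the agents' preferences over lotteries.

Our conditions on the prior concern the beliefs of the indifferent types $t\one$. For agent $i$, let
\[
\mathcal B_i:=\{\alpha\,p(t\one,\cdot):\alpha>0,\ 0<t<1\}\subset L^1(V^{n-1}).
\]
The prior is \emph{complete} if the linear span of each $\mathcal B_i$ is dense in $L^1$. This is an analogue of the Cr\'emer--McLean full-rank condition. The prior is \emph{rich} if each $\mathcal B_i$ contains a point $b$ such that the $L^1$ limits of the form
\[
\lim_k\frac{b_k-b}{\varepsilon_k},\qquad b_k\in\mathcal B_i,\quad \varepsilon_k\downarrow0,
\]
are dense in $L^1$. Richness says that some belief is approached from all directions, and it implies completeness. Neither condition requires strong correlation.

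\begin{theorem}\label{thm:main}
Let $m\geq3$ and let $p\in\mathcal P$ be rich.
\begin{enumerate}
\item[(a)] An SCF is interim Pareto efficient and BIC if and only if it is dictatorial.
\item[(b)] For every $\varepsilon>0$ there is $\delta>0$ such that every SCF with $L_p(f)<\delta$ and $G_p(f)<\delta$ is $\varepsilon$-dictatorial.
\end{enumerate}
If $p$ is only complete, (a) and (b) hold for invariant SCFs.
\end{theorem}

A set is \emph{residual} if it contains a countable intersection of open dense sets. Residual subsets of $\mathcal P$ are dense by Baire's theorem.

\begin{theorem}\label{thm:generic}
Let $m\geq3$.
\begin{enumerate}
\item[(a)] The rich priors of class $C^\infty$ are dense in $\mathcal P$.
\item[(b)] For each fixed $\varepsilon>0$, the conclusion of Theorem~\ref{thm:main}(b) holds on an open dense subset of $\mathcal P$, with $\delta$ depending on the prior. Both conclusions of Theorem~\ref{thm:main} hold, for all SCFs, on a residual subset of $\mathcal P$.
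\item[(c)] For every integer $k\geq0$, the complete priors are residual among the $C^k$ priors with the $C^k$ norm.
\end{enumerate}
\end{theorem}

\section{Proof of the theorems}

A dictatorial SCF is BIC. It is also interim Pareto efficient, because any weak improvement must choose the dictator's top a.e. The converse follows from Theorem~\ref{thm:main}(b), which we prove by contradiction.

Suppose that $L_p(f_N)\to0$ and $G_p(f_N)\to0$, but no $f_N$ is $\varepsilon$-dictatorial. The SCFs form a compact metrizable set in the weak$^*$ topology of $L^\infty$, so we may assume that $f_N\to f$. The limit is not dictatorial, and it is invariant if the $f_N$ are. It is also BIC. Indeed, for continuous $\psi:V^2\to[0,1]$, the integral of $\psi(v,v')[\Pi_i^{f_N}(v'|v)-\Pi_i^{f_N}(v|v)]$ is at most $G_p(f_N)$ and converges to the corresponding integral for $f$.

The incentive inequality is a closed condition on the two points $(v,f(v,\cdot))$ and $(v',f(v',\cdot))$ of the separable space $V\times L^1$. It therefore holds whenever both lie in the support of their distribution. Hence each agent has a set of \emph{good} types, of full measure, within which the inequality holds for every pair. We remove further null sets from it when needed.

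We first set aside the types that impose their top. We then find welfare weights for the remaining types (Proposition~\ref{prop:weights}), show that their externalities are constant (Proposition~\ref{prop:constant}), and derive a contradiction.

\subsection{Types that impose their top}

Let $C_a$ be the set of types with top $a$. Given sets $X_j\subset X$, write $D_j:=\bigcup_{a\in X_j}C_a$, $D:=\prod_jD_j$ and $D_{-i}:=\prod_{j\neq i}D_j$.

Start with $X_j=X$ for all $j$. If $a\in X_i$ and $f^a=1$ a.e.\ on $C_a\times D_{-i}$, delete $a$ from $X_i$, and say that the pair $(i,a)$ is deleted. Repeat, one pair at a time, until some $X_i$ is empty or no deletion is possible. The procedure has two properties.

\begin{enumerate}
\item[(D1)] At a.e.\ profile at which some agent's top has been deleted for him, $f$ chooses the top of the agent whose deletion came first.
\item[(D2)] Suppose that $(i,x)$ is deleted while $a\neq x$ is still in $X_i$, and let $D'_{-i}$ be the value of $D_{-i}$ at that stage. If $v_k\in C_a$ are good and $\theta(v_k)$ tends to the indicator vector $\one_{\{a,x\}}$, then $\int_{D'_{-i}}f^o(v_k,w)\,dw\to0$ for all $o\notin\{a,x\}$.
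\end{enumerate}

Property (D1) is immediate. For (D2), a good report in $C_x$ yields $x$ on $D'_{-i}$. By (D1), it yields the same outcome as $v_k$ elsewhere. Incentive compatibility therefore gives
\[
\underline p\int_{D'_{-i}}\big(1-\theta(v_k)\cdot f(v_k,w)\big)\,dw\leq\bar p\,\big(1-\theta^x(v_k)\big)\to0 .
\]

\begin{lem}\label{lem:delete}
The procedure ends with every $X_i$ nonempty.
\end{lem}

\begin{proof}
Otherwise, by (D1), $f$ depends only on the tops and always chooses one of them. Let $(1,x)$ be the first deleted pair. By (D2), the outcome lies in $\{a,x\}$ whenever agent 1's top is $a$. Since agent 1 is not a dictator, the outcome is sometimes $x$ when his top is some $a\neq x$. So a pair $(j,x)$ with $j\neq1$ is deleted while $a$ is still in $X_1$.

Take $o\notin\{a,x\}$. Consider the profiles at which agent 1's top is $a$ and all other tops are $o$. The outcome lies in $\{a,x\}\cap\{a,o\}$, so it is $a$. Hence $(1,a)$ is deleted before any $(l,o)$ with $l\neq1$. All these pairs are therefore present when $(j,x)$ is deleted. By (D2) for agent $j$, the outcome at the same profiles lies in $\{o,x\}$, a contradiction.
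\end{proof}

From now on, $X_j$ and $D_j$ denote the final sets. Since no further deletion is possible,
\[
\rho:=\min_{i,\ a\in X_i}\int_{C_a\times D_{-i}}\big(u_i^a-u_i\cdot f(u)\big)\,p(u)\,du>0 .
\]
By (D1), the good reports in $D_i$ all give the same outcome when $w\notin D_{-i}$. Incentive constraints among them can thus be written as integrals over $D_{-i}$ alone. Fix a good $v'\in C_a$ with $a\in X_i$, and integrate over $v\in C_a$ the constraint that $v$ not imitate $v'$. This gives
\begin{equation}\label{eq:fail}
\int_{D_{-i}}\big(1-f^a(v',w)\big)\,dw\geq\rho/\bar p .
\end{equation}

\subsection{Welfare weights}

Let $S$ be a measurable $\mathbb R^m$-valued function on a finite measure space $W$. For $s\in\mathbb R^m$, let $Y(s)$ be the set of measurable $y:W\to\Delta(X)$ such that $y(w)$ is a.e.\ supported on $\argmax(s+S(w))$. If $y\in Y(s)$ and $y'\in Y(s')$, then
\begin{equation}\label{eq:sandwich}
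s'\cdot(y-y')\leq S\cdot(y'-y)\leq s\cdot(y-y')\quad\text{a.e.}
\end{equation}

\begin{lem}\label{lem:extreme}
Let $y\in Y(\lambda z)$ and $y'\in Y(\lambda'z)$. Suppose that $\int b\,z\cdot(y-y')\geq0$ and $\int b'\,z\cdot(y'-y)\geq0$ for some strictly positive integrable functions $b,b'$. Then $y\in Y(\lambda'z)$ and $y'\in Y(\lambda z)$.
\end{lem}

\begin{proof}
We may assume $\lambda<\lambda'$. By \eqref{eq:sandwich}, $z\cdot(y-y')\leq0$ a.e., and the first integral forces equality. Then \eqref{eq:sandwich} gives $S\cdot y=S\cdot y'$ a.e. So $y$ and $y'$ have the same value under either objective.
\end{proof}

A \emph{weight system} consists of Borel functions $r_j:D_j\to[0,\infty)$, not all zero a.e., such that $f(u)$ is supported on $\argmax\sum_jr_j(u_j)\theta(u_j)$ for a.e.\ $u\in D$. The weights need not be integrable. At least two agents must have weights that are not zero a.e. If only one did, his types with positive weight would always obtain their top, contrary to \eqref{eq:fail}.

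\begin{prop}\label{prop:weights}
A weight system exists.
\end{prop}

\begin{proof}
\textit{Finite samples.} Draw $K$ types for each agent, independently and uniformly from $V$. The sample $\omega$ yields $K^n$ profiles $u(k)$, indexed by $k\in\{1,\dots,K\}^n$. A finite rule $F$ assigns a lottery $F(k)$ to each. Let $L_\omega(F)$ be the largest increase in average total payoff that another finite rule can achieve without lowering any sampled type's average payoff. All these averages are unweighted. We claim that
\begin{equation}\label{eq:sample}
\mathbf E\,L_\omega(f_N|_\omega)\leq L_p(f_N)/\underline p .
\end{equation}
Choose an optimal improvement $F'_\omega$ of $f_N|_\omega$ measurably in $\omega$, and define the SCF
\[
g(u):=K^{-n}\sum_k\mathbf E\big[F'_\omega(k)\,\big|\,u(k)=u\big].
\]
For every Borel set $A\subset V$,
\[
\int_{u_i\in A}u_i\cdot(g-f_N)\,du
=\mathbf E\Big[K^{-n}\sum_{k:\,u_i(k)\in A}u_i(k)\cdot\big(F'_\omega(k)-f_N(u(k))\big)\Big]\geq0 .
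\]
Hence the SCF $f_N+(\underline p/p)(g-f_N)$ weakly improves on $f_N$. Its total gain is $\underline p\,\mathbf E L_\omega(f_N|_\omega)$, which proves \eqref{eq:sample}.

For fixed $\omega$, $L_\omega(F)$ is the value of a linear program, and is continuous and piecewise linear on the polytope of finite rules. So \eqref{eq:sample} implies that, for fixed $K$, the distance from $f_N|_\omega$ to $\{L_\omega=0\}$ tends to zero in probability. Choose $N=N(K)\geq K$ such that, with probability at least $1/2$, some $F$ with $L_\omega(F)=0$ is uniformly within $1/K$ of $f_N|_\omega$. By linear programming duality, the sampled types then have strictly positive weights $r$ such that $F$ is supported on $\argmax\sum_jr_j\theta(u_j)$ at every sampled profile.

The average over sampled profiles of a function bounded by $1$ has variance at most $n/K$. By the Chebyshev and Markov inequalities, for each large $K$ we can therefore fix a sample and such an $F$ so that, as $K\to\infty$:
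\begin{enumerate}
\item[(i)] For every continuous $\varphi:V^n\to\mathbb R^m$, the sample average of $\varphi\cdot F$ tends to $\int\varphi\cdot f\,du$.
\item[(ii)] For each $i$, the average over pairs $(v,v')$ of his sampled types of
\[
\Big[K^{1-n}\sum_w p(v,w)\,v\cdot\big(F(v',w)-F(v,w)\big)\Big]^+
\]
tends to zero.
\end{enumerate}
For (i), test a slowly growing initial part of a dense sequence of functions $\varphi$. For (ii), the expression with $f_N$ in place of $F$ has expectation at most $G_p(f_N)+\bar p\sqrt{n/K}$.

\textit{Passing to the limit.} Fix $0<\kappa<\min\{1/m,\ \rho/(n\bar p)\}$. For each agent $j$, consider the $\lceil\kappa K\rceil$-th largest weight among his sampled types in $D_j$. It exists for large $K$ by (i). Rescale all weights by a common factor so that the largest of these $n$ numbers is $1$.

Call a pair $(v,r)\in V\times[0,\infty]$ an extended type. Draw a sampled profile uniformly, together with its weights, and then draw an alternative from $F$. Along a subsequence, the joint laws converge weakly on the compact space $(V\times[0,\infty])^n\times X$. In the limit, the extended types are independent, with laws $\nu_j$ whose first marginals are uniform. Since $D_j$ is open in $V$ and has null boundary,
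\[
\nu_j\big(D_j\times(1,\infty]\big)\leq\kappa\ \text{ for all }j,\qquad
\nu_j\big(D_j\times[1,\infty]\big)\geq\kappa\ \text{ for some }j .
\]

Let $\tilde f$ be the limiting conditional law of the alternative given the extended types. By (i), its conditional mean given $u$ is $f(u)$. In particular $\tilde f=f$ off $D$, where $f$ is deterministic. Testing (ii) against nonnegative continuous functions of two extended types shows that $\tilde f$ is BIC when type $(v,r)$ has belief $p(v,w)\,d\nu_{-i}$. As before, the constraints hold between all pairs in a set of good extended types of full measure. The proof of \eqref{eq:fail} applies to $\tilde f$, with the same $\rho$.

Open sets that are null for every $K$ are null in the limit. Hence $\tilde f$ is supported on $\argmax\sum_jr_j\theta(u_j)$ where all weights are finite. Likewise, it chooses agent $i$'s top where only $r_i$ is infinite. A type in $D_i$ with infinite weight would thus miss its top on a part of $D_{-i}$ of $\nu_{-i}$-measure at most $(n-1)\kappa<\rho/\bar p$. This contradicts \eqref{eq:fail}. So the weights on the sets $D_j$ are a.e.\ finite, and they are not all zero.

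\textit{Removing the extra coordinate.} Fix $i$ and consider two good extended types with the same $v\in D_i$. By Lemma~\ref{lem:extreme}, the outcomes assigned to either one remain optimal under the weight of the other. They also remain optimal under any limit of such weights. One such limit is the lower median of the conditional law of $r_i$ given $v$.

We may therefore replace $r_i$ by this median, which is a function of $v$ alone. The weights remain not all zero, since by \eqref{eq:fail} at least two agents had nonzero weights. Doing this for each agent in turn, and averaging $\tilde f$ given $u$, yields a weight system.
\end{proof}

Fix a weight system that minimizes the number of pairs $(i,a)$ for which $r_i$ is not zero a.e.\ on $C_a$. Call $s_j:=r_j(u_j)\theta(u_j)$ the \emph{score} of agent $j$, and let $T:=\sum_js_j$.

\subsection{Constant externalities}

Fix an agent $i$, and let $W:=D_{-i}$ and $S:=\sum_{j\neq i}s_j$. Let $M$ be the weak$^*$ closed convex hull of the functions $f(v,\cdot)|_W$ for good $v\in D_i$. For each such $v$, the function $f(v,\cdot)|_W$ belongs to $Y(s_i(v))$ and maximizes $\int_Wp(v,w)\,v\cdot y(w)\,dw$ over $y\in M$.

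The correspondence $Y$ has a closed graph. Indeed, if $s_k\to s$, an alternative outside $\argmax(s+S(w))$ is eventually outside $\argmax(s_k+S(w))$.

Call $A\subset X$ \emph{enforceable} if some $y\in M$ is a.e.\ supported on $A$. By \eqref{eq:fail}, no singleton in $X_i$ is enforceable. The set
\[
\Omega:=\{z\in\mathbb R^m:\argmax z\text{ is contained in }X_i\text{ and is not enforceable}\}
\]
is open and contains $C_a$ for every $a\in X_i$. Partition $X_i$ into \emph{classes}, placing $a$ and $a'$ together when $C_a$ and $C_{a'}$ lie in the same connected component of $\Omega$.

Weights are bounded on compact subsets of $\Omega$: for compact $Z\subset\Omega$ there is $\Lambda<\infty$ such that
\begin{equation}\label{eq:bounded}
z\in Z,\quad M\cap Y(\lambda z)\neq\emptyset\quad\Longrightarrow\quad\lambda\leq\Lambda .
\end{equation}
Otherwise, take $z_k\to z\in Z$, $\lambda_k\to\infty$ and $y_k\in M\cap Y(\lambda_kz_k)$. Any limit point of $(y_k)$ would enforce $\argmax z$.

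For $z\in\Omega$ and a strictly positive $b\in L^1(W)$, call $y\in M$ a \emph{$(z,b)$-optimum} if it maximizes $\int_Wb\,z\cdot y$ over $M$ and belongs to $Y(\lambda z)$ for some $\lambda\geq0$. A $(z,b)$-optimum exists for every $z\in\Omega$ and every $b\in\mathcal B_i$. To see this, choose good types $v_k\in D_i$ with
\[
v_k\to t\one,\qquad\theta(v_k)\to\theta(z).
\]
Their weights are bounded by \eqref{eq:bounded}, and $p(v_k,\cdot)\to p(t\one,\cdot)$ uniformly. Any limit point of $f(v_k,\cdot)|_W$ is then a $(z,p(t\one,\cdot))$-optimum.

For each $z\in\Omega$, fix the weight $\lambda(z)$ of one optimum, and put $M(z):=M\cap Y(\lambda(z)z)$. By Lemma~\ref{lem:extreme}, this compact convex set contains the $(z,b)$-optima for all $b$. Define the \emph{externality} of $y$ as the function
\[
e(y):=\max_xS^x-S\cdot y
\]
on $W$. For $y\in Y(s)$, it lies between $0$ and $\max_xs^x-\min_xs^x$. Truncating the coefficients $\max S-S^x$ at this bound shows that $e$ is weak$^*$ continuous on $Y(s)$. Thus $E(z):=e(M(z))$ is a weak$^*$ compact convex subset of $L^\infty(W)$. Let
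\[
h_z(b):=\max_{e\in E(z)}\int_Wb\,e\qquad(b\in L^1(W)),
\]
and let $\partial h_z(b)$ be the set of maximizers.

The function $\lambda(z)z\cdot y-e(y)$ is the same for all $y\in M(z)$. If $\lambda(z)>0$, maximizing the payoff over $M(z)$ is thus equivalent to maximizing the externality. If $\lambda(z)=0$, then $E(z)=\{0\}$. In both cases,
\begin{equation}\label{eq:face}
\partial h_z(b)=\{e(y):y\text{ is a $(z,b)$-optimum}\}\qquad(b\in\mathcal B_i).
\end{equation}

\begin{lem}\label{lem:groves}
For each $b\in\mathcal B_i$, the function $z\mapsto h_z(b)$ is constant on every component of $\Omega$.
\end{lem}

\begin{proof}
Divide a segment $[z,z']\subset\Omega$ into $k$ equal parts with endpoints $z_0,\dots,z_k$. Let $y_l$ be a $(z_l,b)$-optimum, and put $q_l:=\int_Wb\,y_l$ and $d_l:=q_{l+1}-q_l$. Optimality gives $z_l\cdot d_l\leq0\leq z_{l+1}\cdot d_l$. By \eqref{eq:sandwich} and \eqref{eq:face},
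\[
\lambda(z_l)\,z_l\cdot d_l\leq h_{z_{l+1}}(b)-h_{z_l}(b)\leq\lambda(z_{l+1})\,z_{l+1}\cdot d_l .
\]
With $\Lambda$ from \eqref{eq:bounded}, the middle term is at most $\Lambda(z_{l+1}-z_l)\cdot d_l$ in absolute value. Summing over $l$,
\[
|h_{z'}(b)-h_z(b)|\leq\frac{\Lambda}{k}\,(z'-z)\cdot(q_k-q_0)\to0 .\qedhere
\]
\end{proof}

The next proposition is the only place where richness or completeness is used.

\begin{prop}\label{prop:constant}
There is $b\in\mathcal B_i$ such that each class $Q$ has a function $e_Q$ on $W$ with the following property. For a.e.\ $v$ with top in $Q$, some $(\theta(v),b)$-optimum $y_v$ satisfies $e(y_v)=e_Q$ and $y_v\in Y(s_i(v))$.
\end{prop}

\begin{proof}
Suppose that $p$ is rich, and take $b$ from the definition. Each $h_z$ is convex and Lipschitz on $L^1(W)$. If $(b_k-b)/\varepsilon_k\to\varphi$ with $b_k\in\mathcal B_i$, its directional derivative at $b$ is therefore
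\[
h_z'(b;\varphi)=\lim_k\frac{h_z(b_k)-h_z(b)}{\varepsilon_k}.
\]
By Lemma~\ref{lem:groves}, this number is the same for all $z$ in a component. By density, the same holds for every $\varphi\in L^1(W)$. Now $h_z'(b;\cdot)$ is the support function of the weak$^*$ compact convex set $\partial h_z(b)$. Hence that set is constant on the component. Take any $e_Q$ in it, and apply \eqref{eq:face}.

Suppose instead that $p$ is complete and $f$ is invariant. Put $y_v:=f(v,\cdot)|_W$. By Fubini's theorem, for a.e.\ $v$, almost all types of the form $\alpha\one+\beta\theta(v)$ with $\beta>0$ are good and are assigned this same function. Letting $(\alpha,\beta)\to(t,0)$ shows that $y_v$ is a $(\theta(v),b)$-optimum for every $b\in\mathcal B_i$. By Lemma~\ref{lem:groves}, each integral $\int_Wb\,e(y_v)$ is independent of $v$ within the class. By completeness, so is $e(y_v)$.

In both cases, Lemma~\ref{lem:extreme} applied to $y_v$ and $f(v,\cdot)|_W$ gives $y_v\in Y(s_i(v))$.
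\end{proof}

Call $Q$ \emph{active} if $e_Q$ is not zero a.e. Since $e_Q\leq r_i(v)$, almost all types with top in an active class have positive weight.

If $Q$ is not active, then $h_z(b)=0$ on its component, and so $E(z)=\{0\}$ there. Hence $f$ maximizes $S$ whenever agent $i$'s top is in $Q$. Setting $r_i=0$ for these types leaves a weight system, since another agent has nonzero weights. By minimality, $r_i$ was already zero a.e.\ there. Thus, up to null sets, $s_i\neq0$ exactly when agent $i$'s top is in an active class. In particular, some agent has an active class.

For an active class $Q$, put $c:=\max_xS^x-e_Q$. Then $c=S\cdot y_v$ for a.e.\ $v$ with top in $Q$. Statements about functions of types below hold a.e.

\begin{lem}\label{lem:class}
Every active class $Q$ has the following properties.
\begin{enumerate}
\item[(a)] When agent $i$'s top is in $Q$, we have $c=S\cdot\ell$ for some lottery $\ell$ supported on $\argmax T$. For each such type $v$,
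\[
\int_W\big(c-S\cdot f(v,w)\big)\,p(v,w)\,dw\geq0 .
\]
\item[(b)] For $a\in Q$ we have $c\geq S^a$, and the event $\{c>S^a\}$ has positive measure. So does $\{c<\max S\}$. In particular, $Q\neq X$.
\item[(c)] For $a\in Q$ and $x\notin Q$ there is $\mu_{ax}\in[0,\infty)$ such that
\[
\begin{cases}
c=S^a&\text{if }S^x-S^a<\mu_{ax},\\
S^a\leq c\leq S^x&\text{if }S^x-S^a=\mu_{ax},\\
c=S^x&\text{if }S^x-S^a>\mu_{ax}.
\end{cases}
\]
In particular, $c\leq\max\{S^a,S^x\}$.
\item[(d)] If $a\in Q$ and $\{S^x>c\}$ has positive measure, then $x\notin Q$ and $\mu_{ax}>0$. Moreover, the support of the law of $s_i$ on $C_a$ contains points $\sigma_k$ with $\sigma_k^a-\sigma_k^x\to\mu_{ax}$ and $\sigma_k^x-\sigma_k^o\to\infty$ for all $o\notin\{a,x\}$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Take $\ell=y_v(w)$. Since $y_v$ and $f$ both maximize $T$, we have $c-S\cdot f=s_i\cdot(f-y_v)$. The inequality follows because $y_v\in M$.

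(b) For $v\in C_a$, we have $c-S^a\geq s_i^a-s_i\cdot y_v\geq0$. If $c=S^a$ a.e., then $y_v$ enforces $\{a\}$, which is impossible. The event $\{c<\max S\}$ has positive measure because $Q$ is active.

(c) The pair $\{a,x\}$ is enforceable. If $x\notin X_i$, this follows from (D2) and the compactness of $M$. If $x\in X_i$ and the pair were not enforceable, then $\one_{\{a,x\}}\in\Omega$, which would put $a$ and $x$ in the same class.

Choose $v_k\in C_a$ with $\theta(v_k)\to\one_{\{a,x\}}$, such that $y_k:=y_{v_k}$ exists and $\sigma_k:=s_i(v_k)$ is in the support of the law of $s_i$ on $C_a$. Since $y_k$ is optimal and $\{a,x\}$ is enforceable,
\[
\int_Wb\,\big(1-\theta(v_k)\cdot y_k\big)\leq\big(1-\theta^x(v_k)\big)\int_Wb\to0 .
\]
Along a subsequence, $y_k^a+y_k^x\to1$ a.e.\ and $\sigma_k^a-\sigma_k^x\to\mu_{ax}\in[0,\infty]$. As $c=S\cdot y_k$, it lies between $S^a$ and $S^x$. Where $S^x-S^a<\mu_{ax}$, we eventually have $y_k^x=0$, so $c=S^a$. Where $S^x-S^a>\mu_{ax}$, we likewise have $c=S^x$. By (b), $\mu_{ax}$ is finite.

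(d) By (b), $x\notin Q$. On $\{S^x>c\}$, parts (b) and (c) give $0<S^x-S^a\leq\mu_{ax}$. Since $\theta^a(v_k)-\theta^x(v_k)\to0$, it follows that $r_i(v_k)\to\infty$. This gives the stated limits.
\end{proof}

\subsection{The contradiction}

From here on we use only Lemma~\ref{lem:class}, for all agents. The scores are independent under normalized Lebesgue measure on $D$, which has the same null sets as the prior.

\begin{lem}\label{lem:two}
Let $R$ be the sum of the scores of a set of agents. Consider two linearly independent differences of coordinates, $R^x-R^a$ and $R^{x'}-R^{a'}$. The event that $R\neq0$ and both differences take prescribed values is null.
\end{lem}

\begin{proof}
On this event some summand $s_j$ is nonzero. Fix the other types. The corresponding differences of $s_j$ then have prescribed values $\kappa_1$ and $\kappa_2$. If both are zero, then $u_j^x=u_j^a$. Otherwise $\kappa_2(u_j^x-u_j^a)=\kappa_1(u_j^{x'}-u_j^{a'})$. Either way, $u_j$ lies in a hyperplane.
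\end{proof}

\begin{lem}\label{lem:overturn}
Let $Q$ be an active class of agent $i$. Let $a\in Q$, and suppose that $\{S^x>c\}$ has positive measure. At least one of the following holds.
\begin{enumerate}
\item[(I)] The set $X\setminus\{a\}$ is an active class of some other agent.
\item[(II)] We have $S^x-S^a=\mu_{ax}$ a.e.\ on $\{S^x>c\}$. Also, on a set of profiles of positive measure, $s_i\neq0$ and $T$ has more than one maximizer.
\end{enumerate}
If $|Q|\geq2$, then (I) holds for some $a\in Q$.
\end{lem}

\begin{proof}
Since $S^x>S^a$ on $\{S^x>c\}$, this event is a countable union of sets $W'$ on each of which the other agents' scores are bounded and $s_j^x>s_j^a$ for a fixed $j\neq i$. Fix such a $W'$ of positive measure. Consider the profiles with $w\in W'$, $v\in C_a$, and $s_i(v)$ within $1/k$ of the point $\sigma_k$ of Lemma~\ref{lem:class}(d). They have positive measure. For large $k$, both $T$ and $S':=T-s_j$ have all their maximizers in $\{a,x\}$ there. Since $c<S^x$, Lemma~\ref{lem:class}(a) shows that $a$ maximizes $T$.

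Suppose that $a$ is the only maximizer of $T$ on a part of these profiles of positive measure. It is then the only maximizer of $S'$ too. Agent $j$ has a top $a'\neq a$ in an active class $Q'$, and we may take $a'$ to be fixed. By Lemma~\ref{lem:class}(a), the function $c'$ of this class equals $S'^a$. By part (c), every $o\notin Q'$ satisfies $c'\leq\max\{S'^{a'},S'^o\}$, which forces $o=a$. Since $Q'\neq X$, we obtain (I).

Otherwise $T^a=T^x$ on these profiles, for every $W'$ and all large $k$. Letting $k\to\infty$ gives (II). Finally, Lemma~\ref{lem:two} prevents (II) from holding for two elements of $Q$ and the same $x$.
\end{proof}

\begin{proof}[Completion of the proof of Theorem~\ref{thm:main}]
We distinguish three cases.

\textit{Case 1: $m\geq4$.} For an active class $Q$, let
\[
A:=\{c>\min_{a\in Q}S^a\},\qquad B:=\{c<\max S\}.
\]
Both events have positive measure, and $S\neq0$ on each.

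At a point of $A\cap B$, there are $a\in Q$ and $x\notin Q$ with $S^a<c<S^x$. By Lemma~\ref{lem:class}(c), $S^x-S^a=\mu_{ax}$. Each other $o\in Q$ has $S^o=c$ or $S^x-S^o=\mu_{ox}$. Each other $o\notin Q$ has $S^o=c$ or $S^o-S^a=\mu_{ao}$. There are at least two alternatives besides $a$ and $x$. Either one of them satisfies an equation involving $\mu$, or two of them have the same value $c$. In both events a second, independent difference is prescribed. So $A\cap B$ is null by Lemma~\ref{lem:two}.

It follows that on $B$, all $S^a$ with $a\in Q$ equal $c$. On $A$, we have $c=\max S$, and Lemma~\ref{lem:class}(c) shows that all $S^x$ with $x\notin Q$ equal $c$. Lemma~\ref{lem:two} now gives $|Q|\leq2$ and $|X\setminus Q|\leq2$. Hence every active class has exactly two elements. But Lemma~\ref{lem:overturn} then provides one with $m-1\geq3$ elements, a contradiction.

\textit{Case 2: $m=3$, and some active class has two elements.} Write $X=\{a,a',o\}$. By Lemma~\ref{lem:overturn}, we may assume that agent $i$ has the active class $\{a,a'\}$ and another agent $j$ has the active class $\{a',o\}$. Denote their thresholds by $\mu$ and $\mu'$. Let $R$ be the sum of the remaining scores, with $R=0$ if $n=2$.

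By Lemma~\ref{lem:class}(b) and (c), the vector $S=s_j+R$ satisfies
\[
S^o<\min\{S^a,S^{a'}\}\quad\Longrightarrow\quad S^a=c=S^{a'} .
\]
Thus $S^a=S^{a'}$ at every point of the support of $S$ at which $o$ is strictly lowest. This support contains $\sigma_k+R_0$, where $R_0$ is any point in the support of $R$ and $(\sigma_k)$ is agent $j$'s sequence from Lemma~\ref{lem:class}(d) for the pair $(a',a)$. Letting $k\to\infty$ gives $R^a-R^{a'}=\mu'_{a'a}>0$ a.e. Exchanging the two agents gives $R^o-R^{a'}=\mu_{a'o}>0$ a.e. This is impossible if $n=2$, and contradicts Lemma~\ref{lem:two} otherwise.

\textit{Case 3: $m=3$, and all active classes are singletons.} Alternative (I) of Lemma~\ref{lem:overturn} is excluded. Hence the event
\[
Z:=\{u\in D:\text{some score is nonzero and $T$ has more than one maximizer}\}
\]
has positive measure. Where $s_i\neq0$, let $c_i$ be the function $c$ of the class of agent $i$'s top, and put
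\[
\Gamma_i:=c_i-(T-s_i)\cdot f=s_i\cdot f-(\max T-c_i).
\]
Put $\Gamma_i:=0$ elsewhere on $D$. By Lemma~\ref{lem:class}(a), $\Gamma_i=0$ off $Z$, and $\int_{D_{-i}}\Gamma_i\,p\,dw\geq0$ for a.e.\ type of agent $i$. We show that each $\Gamma_i$ is bounded above and that $\sum_i\Gamma_i<0$ on $Z$. Integrating against the common prior then gives a contradiction.

By Lemma~\ref{lem:two}, $T$ has exactly two maximizers $x,x'$ at a.e.\ point of $Z$. Let $o$ be the third alternative, and let $d:=T^x-T^o>0$. Take an agent $i$ with $s_i\neq0$ and top $a$, and write $S=T-s_i$. Then
\[
S^{x'}-S^x=s_i^x-s_i^{x'}\neq0 .
\]
By independence, outside a null set this number is one of the countably many atoms of the law of $S^{x'}-S^x$. By Lemma~\ref{lem:two}, we may therefore assume that $S^o-S^x$ and $S^o-S^{x'}$ differ from $0$ and from each of agent $i$'s thresholds and their negatives. There are two possibilities.

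If $c_i=S^a$, the lottery $\ell$ in Lemma~\ref{lem:class}(a) satisfies $s_i\cdot\ell=\max T-S^a\geq s_i^a$. So $\ell$ is concentrated on $a$. Hence $a\in\{x,x'\}$, $\max T-c_i=s_i^a$, and $\Gamma_i\leq0$.

If $c_i>S^a$, every $a'\neq a$ has $S^{a'}=c_i$ or $S^{a'}-S^a=\mu_{aa'}$. The case $a=o$ would give $S^x=S^{x'}$, so $a\in\{x,x'\}$; say $a=x$. Then $S^o=c_i$ and $S^{x'}-S^x=\mu_{xx'}$. Hence $\max T-c_i=s_i^o+d$. Also $\Gamma_i\leq\mu_{xx'}$, because $c_i$ and $S\cdot f$ both lie in $[S^x,S^{x'}]$.

Thus each $\Gamma_i$ is bounded above. Every agent with $s_i\neq0$ has his top in $\{x,x'\}$, and the positive number
\[
\gamma_i:=\max T-c_i-s_i^o
\]
equals either $\max s_i-s_i^o$ or $d$. Since $T^x=T^{x'}$, both $x$ and $x'$ occur as tops of such agents. Sum over the agents with nonzero scores. If some $\gamma_i$ equals $d$, then $\sum_i\gamma_i>d$. If none does, then $\sum_i\gamma_i>\sum_i(s_i^x-s_i^o)=d$. Therefore
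\[
\sum_i\Gamma_i=\max T-T^o-\sum_i\gamma_i=d-\sum_i\gamma_i<0 .\qedhere
\]
\end{proof}

\subsection{Genericity}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
Fix an alternative $a$.

(a) Approximate a given prior by a positive polynomial. Compose each of its arguments with a smooth map $[0,1]\to[0,1]$ that is uniformly close to the identity and constant on an open interval $J\ni1/2$. For the resulting function $p_0$ and each agent, $p_0(t\one,\cdot)$ does not depend on $t\in J$.

Choose smooth functions $\varphi_k$ on $V^{n-1}$ that vanish whenever one of the $n-1$ types is constant. We can make them dense in $L^1$, with each appearing infinitely often. Choose smooth bump functions $\chi_k$ with disjoint supports in $J\setminus\{1/2\}$, and points $t_k$ with $\chi_k(t_k)=1$. Put
\[
q(u):=p_0(u)+\sum_i\sum_k\varepsilon_k\,\chi_k(u_i^a)\,\varphi_k(u_{-i}).
\]
If the $\varepsilon_k>0$ are small and decrease fast enough, $q$ is smooth, positive and close to $p_0$. For each agent,
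\[
q(t_k\one,\cdot)-q(\tfrac12\one,\cdot)=\varepsilon_k\varphi_k .
\]
So $q$ is rich once normalized to have integral one.

(b) Let $p$ be rich, and let $q\in\mathcal P$ satisfy $|q/p-1|\leq\eta\leq1/2$. If $g$ weakly improves on $f$ under $p$, then $f+\frac{p}{2q}(g-f)$ does so under $q$, with half the total gain. Also $\int|q-p|\leq\eta$. Hence
\begin{equation}\label{eq:compare}
L_p(f)\leq2L_q(f),\qquad G_p(f)\leq G_q(f)+\eta .
\end{equation}
An SCF that is $\varepsilon/2$-dictatorial under $p$ is $\varepsilon$-dictatorial under $q$. By Theorem~\ref{thm:main}(b), the conclusion for $\varepsilon$ therefore holds on a neighborhood of $p$. The union of these neighborhoods is open, and dense by (a). Intersecting over $\varepsilon=1,1/2,1/3,\dots$ gives the residual set.

(c) Fix an agent $i$, a polynomial $\varphi$ on $V^{n-1}$, and $\eta>0$. The priors for which $\varphi$ is at $L^1$ distance less than $\eta$ from the span of $\mathcal B_i$ form an open set. To see that it is dense, approximate a prior in $C^k$ by a polynomial, and add $\varepsilon\,(u_i^a)^d\varphi(u_{-i})$ with $\varepsilon>0$ small and $d$ larger than its degree. For the resulting $q$, the map $t\mapsto q(t\one,\cdot)$ is a polynomial in $t$ with leading coefficient $\varepsilon\varphi$. So $\varphi$ lies in the span of its values. Normalize $q$, and intersect over all $i$ and countably many $\varphi$ and $\eta$.
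\end{proof}

\section{Interpretation of the theorems for cardinal voting}

A standard response to exaggeration in cardinal voting is to normalize each ballot before adding the scores. One may fix its range, as in relative utilitarianism (Dhillon and Mertens 1999), or its variance. Every rule that maximizes $\sum_ir_i(u_i)\theta(u_i)$ with positive integrable $r_i$ is interim Pareto efficient. The ex ante theorem leaves open whether a normalization suited to the prior could make sincere voting an equilibrium.

With three or more alternatives and a generic prior, the answer is negative for every nondictatorial rule of this kind, however ties are broken. Nor does it help to let voters be strategic. By the revelation principle, every Bayesian Nash equilibrium of a voting game induces a BIC social choice function. Its outcome is therefore either dictatorial or interim Pareto dominated.

For rules that treat voters equally, the loss is bounded away from zero. An SCF is \emph{anonymous} if permuting the agents' reports does not change it.

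\begin{cor}\label{cor:anon}
Let $m\geq3$. For every $p$ in an open dense subset of $\mathcal P$, there is $\delta>0$ such that every anonymous BIC SCF has $L_p(f)\geq\delta$.
\end{cor}

\begin{proof}
Two agents have different tops on a set of measure $1-1/m\geq2/3$. An anonymous SCF therefore misses each agent's top with probability at least $1/3$ under Lebesgue measure, and at least $\underline p/3$ under $p$. For rich $p$, Theorem~\ref{thm:main}(b) thus bounds $\max\{L_p(f),G_p(f)\}$ away from zero over anonymous $f$. By \eqref{eq:compare}, such a bound holds on a neighborhood of $p$. Rich priors are dense.
\end{proof}

The hypotheses of Theorem~\ref{thm:main} cannot be dropped. With two alternatives, majority rule with a fair coin for ties is strategy-proof. It is also interim Pareto efficient, since it maximizes the expected number of agents who obtain their top. With any number of alternatives, random dictatorship is strategy-proof and never selects a Pareto dominated alternative, so this ex post notion of efficiency would not suffice. Finally, some condition on the prior is needed.

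\begin{prop}\label{prop:example}
Let $m\geq3$, let $p\equiv1$, and fix $a\in X$. Let $f$ choose agent 1's top, with one exception: if his top is $a$ and his second choice is agent 2's top, then $f$ chooses agent 2's top. This SCF is BIC, interim Pareto efficient and not dictatorial.
\end{prop}

\begin{proof}
Clearly $f$ is not dictatorial. If agent 1's top is not $a$, he obtains it. If it is $a$, he can obtain any $x\neq a$ for sure, or a lottery that gives $x$ with probability $1/m$ and $a$ otherwise. The best option is the lottery with his true second choice. Agent 2 gains $(u_2^x-u_2^a)/(m(m-1))$ by reporting the top $x$ instead of $a$, so his true top is best. The other agents have no influence. Thus $f$ is BIC.

Let $g$ weakly improve on $f$. Agent 1's constraints force $g=f$ when his top is not $a$. Agent 2's constraints then force $g=f$ when his top is $a$. Let $H$ be the set of remaining profiles, and let $x$ denote agent 1's second choice there. Rescaling each type's constraint and integrating gives
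\[
\int_H(1-g^a)\leq\int_H\frac{u_1^a-u_1\cdot g}{u_1^a-u_1^x}\leq\int_H(1-f^a)\leq\int_H\frac{u_2\cdot g-u_2^a}{\max u_2-u_2^a}\leq\int_H(1-g^a).
\]
All these inequalities are equalities. The outer ones show that on $H$, $g$ departs from $a$ only to an alternative that is both agent 1's second choice and agent 2's top. The equality of the total probabilities then gives $g=f$ a.e.
\end{proof}

By Theorem~\ref{thm:generic}(a), an arbitrarily small perturbation of the uniform prior leaves no nondictatorial SCF with both properties.

\section{Conclusion}

With at least three alternatives and a generic continuous positive prior, Bayesian incentive compatibility and interim Pareto efficiency imply dictatorship. The ex ante impossibility arises because the scale of payoffs cannot be elicited. The interim impossibility has a different source: welfare weights cannot equalize an agent's externalities under all the beliefs that he may hold.

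Three questions remain open. We obtain $\delta$ by compactness and give no estimate of it. We prove exact dictatorship on a residual set of priors, and do not know whether it holds on an open dense set. In the $C^k$ topologies with $k\geq1$, our generic result covers only invariant SCFs. We do not know whether breaking ties according to beliefs can restore a possibility on an open set in those topologies.

\end{document}
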